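# Which clinical preferences can a weighted information design express?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted information designs encode clinical preferences in a weight function and assign each patient to the arm with the largest information gain. We ask whether the gain ranks treatments as the weight does, and which rankings it can produce at all. We consider normal responses with known covariance, a flat prior and any number of endpoints. For weights $\exp(-n^\kappa V)$ with $V$ smooth and $1/2<\kappa<1$, the gain responds to the slope of $V$ rather than its value, so the design can concentrate on the arm that the weight regards as worst. For continuous $V$ with a unique minimum at the target and tending to infinity, we characterize exactly when gain and weight agree at every concentration and posterior variance. We then solve the inverse problem. Any continuous loss that vanishes only at the target and is bounded away from zero at infinity can be reproduced by a gain of order $n^\omega$, for each $0<\omega<1$. The required weight is given by a geodesic distance. Among weights centred on the target, order $n$ is attainable exactly under a convexity condition, which excludes the Manhattan ranking of uncorrelated endpoints, and orders $n^\omega$ with $\omega>1$ are unattainable. Finally, we prove the threshold $\sqrt2$ observed numerically by Caruso and Mozgunov for their asymmetric weight.

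## 1 Introduction

In many early-phase trials, a treatment is promising when its mean response lies near a clinical target. Deviations from the target are rarely equally serious. An overshoot may be worse than an undershoot, and one endpoint may matter more than another. A response-adaptive design benefits the patients in the trial only if its allocation respects these judgements.

Caruso and Mozgunov (2024), henceforth CM, express such judgements through a weight function on the mean response. Their design allocates according to the information gain, which is the difference between the ordinary and the weighted entropy of the posterior. They analyse Gaussian weights and leave other choices to the investigator. In their supplement they try an asymmetric weight and find that the gain need not peak at the target, although the weight does.

This raises a basic question: **does the design prefer what its weight prefers, and if not, which weight expresses a given preference?**

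In this work, we first identify what a general weight rewards (Theorem 1). We then show that agreement between weight and gain is a very restrictive property (Theorems 2 and 3). Next, we determine which losses can be the leading term of a gain, and recover the weight from the loss (Theorem 4). Lastly, we calibrate CM's asymmetric weight in closed form (Theorem 5).

Earlier work on these designs fixes a family of weights and derives the corresponding criterion. Kelbert and Mozgunov (2015) treat Beta weights, Mozgunov and Jaki (2020) Dirichlet weights, and Kasianova et al. (2021, 2023) several information measures for binary responses. Weights have also been studied in relative entropy (Enßlin et al., 2023) and in hypothesis testing (Kelbert and Kalimulina, 2026). We know of no previous characterization of the weights that agree with their gain, or of the criteria that a gain can generate. Our proofs adapt tools from the heat and eikonal equations, which are credited where they are used.

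## 2 Methodology

### 2.1 Model assumptions

There are $K$ arms and $q\ge1$ endpoints. Responses are independent, and those on arm $j$ are $N_q(\mu_j,\Sigma)$, with $\Sigma$ known and positive definite. Each $\mu_j$ has a flat prior.

The gain defined below is invariant under affine changes of coordinates, so we take the target to be $0$ and $\Sigma=I$. The Euclidean norm $|x|$ is then the Mahalanobis distance from the target. If the covariances differ between arms, the results on gains apply to each arm separately.

After $n$ observations with sample mean $x$, the posterior density is $g_t(\mu-x)$, where $t=1/n$ and $g_t$ is the $N_q(0,tI)$ density.

### 2.2 Information gain for a general weight

A *weight* is a bounded measurable function $\phi\ge0$ that is not almost everywhere zero. Its posterior expectation is $u(x)=(g_t*\phi)(x)$. Following CM, we normalize the weight by this expectation. We write $E_x$ for expectation under the density $\phi(\mu)g_t(\mu-x)/u(x)$.

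The ordinary entropy of the posterior is $\frac q2\log(2\pi et)$, and the weighted entropy is $-E_x\log g_t(\mu-x)$. Their difference is

$$
\Delta(x)=\frac q2-\frac{E_x|\mu-x|^2}{2t}=-\frac t2\,\frac{\nabla^2u(x)}{u(x)},\tag{1}
$$

where $\nabla^2$ is the Laplacian. The second equality follows from $\nabla^2g_t(y)=(|y|^2/t^2-q/t)g_t(y)$. The ratio $\nabla^2u/u$ is familiar from the estimation of normal means (Stein, 1981).

A *penalty* is a continuous function $V$ with $V(0)=0$, $V>0$ elsewhere, and $V(x)\to\infty$ as $|x|\to\infty$. It defines the weights

$$
\phi_n=\exp(-n^\kappa V),\tag{2}
$$

whose gain at $t=1/n$ we denote by $\Delta_n$. CM's multivariate weight has $V(x)=|x|^2/2$.

We say that $V$ *has slope* $s$ if $V$ is locally Lipschitz, $s$ is continuous, and

$$
\frac1r\Big\{V(x)-\min_{|y-x|\le r}V(y)\Big\}\longrightarrow s(x)\quad\text{locally uniformly as }r\downarrow0.
$$

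A continuously differentiable penalty has slope $|\nabla V|$.

**Theorem 1.** *Let $V$ be a penalty and use the weights (2). The following limits hold locally uniformly in $x$ as $n\to\infty$.*

*(i) If $1/2<\kappa<1$ and $V$ has slope $s$, then $\Delta_n(x)/n^{2\kappa-1}\to-s(x)^2/2$.*

*(ii) If $\kappa>1$, then $\Delta_n(x)/n\to-|x|^2/2$.*

Proofs are collected in the Supplementary Material. In case (i), the design is attracted to regions where the logarithm of the weight is flat, however small the weight is there. In case (ii), the leading term retains only the location of the target.

### 2.3 Limiting allocation

After a fixed burn-in of at least one patient per arm, each patient is assigned to an arm with the largest current gain. Let $N_j$ be the number assigned to arm $j$ among the first $N$ patients. The balancing argument behind CM's Theorem 3 extends as follows.

**Proposition 1.** *Suppose that $\Delta_n/n^\omega\to-\ell^2/2$ locally uniformly, where $\omega>0$ and $\ell$ is continuous. If $\ell(\mu_j)>0$ for all $j$, then almost surely*

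$$
\frac{N_j}{N}\longrightarrow\rho_j=\frac{\ell(\mu_j)^{-2/\omega}}{\sum_i\ell(\mu_i)^{-2/\omega}}.
$$

## 3 Agreement between weight and gain

We call a gain *faithful* to a penalty $V$ if

$$
V(x)\le V(y)\quad\Longrightarrow\quad\Delta(x)\ge\Delta(y)\qquad\text{for all }x,y.
$$

Of two equally sampled arms, a faithful gain never prefers the one whose sample mean has the smaller weight, and it is indifferent when the weights are equal. The next two theorems make no smoothness or symmetry assumption on $V$.

**Theorem 2.** *Let $V$ be a penalty, and let $\kappa>0$ with $\kappa\ne1$. If the gain of (2) is faithful to $V$ for infinitely many $n$, then $V(x)=f(|x|)$ for an increasing function $f$. If $\kappa<1$, then $f$ is also convex.*

For these exponents, every asymmetric penalty is therefore contradicted by its own gain at all large sample sizes. The same holds for every trade-off between endpoints other than the one dictated by their covariance. The disagreement reaches the allocation itself.

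**Corollary 1.** *Let $K\ge2$ and $1/2<\kappa<1$. Let $V$ be a continuously differentiable penalty whose gradient vanishes only at $0$. The implication $V(\mu_i)\le V(\mu_j)\Rightarrow\rho_i\ge\rho_j$ holds for all configurations of nonzero means if and only if $V(x)=f(|x|)$ with $f$ convex.*

Theorem 2 is related to classical results on smooth functions whose gradient norm depends only on their value (Wang, 1987), and on stationary isothermic surfaces (Magnanini and Sakaguchi, 2002).

We can also identify exactly which penalties are faithful whatever the sample size and tuning.

**Theorem 3.** *For a penalty $V$, the following are equivalent.*

*(a) For every $\lambda>0$ and $t>0$, the gain of $e^{-\lambda V}$ at posterior variance $t$ is faithful to $V$.*

*(b) $V(x)=f(|x|)$, where $f$ is convex, $f'$ is locally absolutely continuous on $(0,\infty)$, and*

$$
\mathcal Lf(r)=f''(r)+\frac{q-1}{r}f'(r)
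$$

*agrees almost everywhere with a nonincreasing function.*

Among the powers $|x|^\nu$, condition (b) holds exactly for $1\le\nu\le2$. It also holds for the radial Huber penalty. It forces $f$ to grow at least linearly and at most quadratically, so CM's Gaussian weight has the fastest admissible order of decay.

The exclusion of $\kappa=1$ from Theorem 2 is necessary when $q\ge2$. For the weight $\exp(-n\mu^\top H\mu/2)$, formula (1) gives, as in the proof of CM's Theorem 4,

$$
\Delta_n(x)=\tfrac12\operatorname{tr}R-\tfrac n2\,x^\top R^2x,\qquad R=H(I+H)^{-1}.\tag{3}
$$

If every eigenvalue of $H$ is $2$ or $1/2$, then $R^2=\frac29H$. This gain is faithful for all $n$, although the weight is not radial when both eigenvalues occur.

## 4 Constructing the weight from the clinical loss

We now start from the desired criterion. A *loss* is a continuous function $\ell$ with $\ell(0)=0$, $\ell>0$ elsewhere, and $\liminf_{|x|\to\infty}\ell(x)>0$.

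Fix $\omega>0$ and put $\lambda_n=n^{(1+\omega)/2}$. Consider any sequence of weights $\phi_n$, not necessarily of the form (2), and let $u_n=g_{1/n}*\phi_n$. The sequence *realizes $\ell$ at rate $\omega$* if

$$
\frac{\Delta_n}{n^\omega}\to-\frac{\ell^2}2\ \text{ locally uniformly},\qquad\text{and}\qquad\log\frac{\sup_xu_n(x)}{u_n(0)}=O(\lambda_n).\tag{4}
$$

The second condition is what we mean by weights *centred* on the target. It excludes weights that overwhelmingly favour remote regions. It holds whenever $u_n$ is largest at $0$, as it is for CM's Gaussian weights. Those weights have $\omega=2\kappa-1$ for $1/2<\kappa<1$, and $\omega=1$ for $\kappa\ge1$.

Define

$$
V_\ell(x)=\inf_\zeta\int_0^1\ell(\zeta(v))\,|\zeta'(v)|\,dv,\tag{5}
$$

where the infimum is over Lipschitz paths from $0$ to $x$. This is the Agmon distance, which governs the decay of Schrödinger ground states (Agmon, 1982; Simon, 1984).

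**Theorem 4.** *Let $\ell$ be a loss.*

*(i) If $0<\omega<1$, the weights $\exp(-\lambda_nV_\ell)$ realize $\ell$ at rate $\omega$.*

*(ii) Some sequence of weights realizes $\ell$ at rate $1$ if and only if $|x|^2/2-V_\ell(x)$ is convex.*

*(iii) No sequence of weights realizes $\ell$ at a rate $\omega>1$.*

*(iv) Every sequence realizing $\ell$ at rate $\omega$ satisfies*

$$
-\lambda_n^{-1}\log\{u_n(x)/u_n(0)\}\longrightarrow V_\ell(x)\quad\text{locally uniformly}.
$$

*For $\omega<1$, $V_\ell$ is the only penalty $V$ for which $\exp(-\lambda_nV)$ realizes $\ell$ at rate $\omega$.*

By part (i) and Proposition 1, for any loss and any $1/2<\kappa<1$ there is a weighted information design with limiting shares proportional to $\ell(\mu_j)^{-2/(2\kappa-1)}$ whenever all means are nonzero. The weight must be built from the loss accumulated along the cheapest path to the target.

The condition in part (ii) excludes a criterion of practical interest. With several endpoints, CM define the best arm by a standardized Manhattan distance. For uncorrelated endpoints this is $\|x\|_1=\sum_i|x_i|$.

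**Corollary 2.** *Let $q\ge2$ and $\ell(x)=F(\|x\|_1)$, where $F$ is continuous and strictly increasing with $F(0)=0$. Then $\ell$ can be realized at rate $\omega>0$ if and only if $\omega<1$.*

## 5 Calibration of the asymmetric weight

For a single endpoint, Section B of CM's supplement considers, in our coordinates,

$$
\phi_n(\mu)=\begin{cases}\exp\{-n\mu^2/(2a^2)\},&\mu\le0,\\ \exp\{-n\mu^2/(2b^2)\},&\mu>0.\end{cases}\tag{6}
$$

They search numerically for pairs $a>b$ whose gain peaks at the target. Their computations suggest that such a $b$ exists, and is unique, exactly when $a>\sqrt2$.

**Theorem 5.** *Let $a>b>0$, and put $\alpha=a/\sqrt{1+a^2}$ and $\beta=b/\sqrt{1+b^2}$. For each $n$, the gain of (6) is maximal at the target if and only if*

$$
\alpha^2+\alpha\beta+\beta^2=2.\tag{7}
$$

*The target is then the only maximizer. For a given $a$, a solution $b\in(0,a)$ exists if and only if $a>\sqrt2$. It is unique and is given by*

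$$
\beta=\frac{\sqrt{8-3\alpha^2}-\alpha}{2},\qquad b=\frac{\beta}{\sqrt{1-\beta^2}}.
$$

The value $b=0.906$ quoted in one of CM's figure captions is obtained at $a=\sqrt{10}$. At the value $a=2.236$ printed in that caption, the formula gives $b=1.026$.

This calibration is specific to the exponent $\kappa=1$. Replacing $n$ by $n^\kappa$ in (6) multiplies $a$ and $b$ by $n^{(1-\kappa)/2}$. For $\kappa\ne1$, the left side of (7) is then strictly monotone in $n$, so the gain peaks at the target for at most one sample size.

## 6 Illustration

The following limiting shares come from Proposition 1 with two arms and $\kappa=3/4$.

**A heavy-tailed weight.** Take $V(\mu)=\log(1+\mu^2)$ and means $1$ and $3$. The slopes are $1$ and $0.6$. The arm three times further from the target receives $88.5\%$ of the patients.

**Endpoints of unequal importance.** Suppose the squared clinical loss is $x_1^2+9x_2^2$, and the means are $(0,1)$ and $(4,0)$. The first arm is better. The apparently natural penalty $(x_1^2+9x_2^2)/2$ has slopes $9$ and $4$ at these means, and sends $96.2\%$ of the patients to the worse arm. Theorem 4 prescribes $(x_1^2+3x_2^2)/2$, which sends $76.0\%$ to the better arm.

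**General quadratic losses.** For $\ell(x)^2=x^\top Ax$ with $A$ positive definite, Theorems 1 and 4(iv) give $V_\ell(x)=x^\top A^{1/2}x/2$. If $A$ is specified in the original units, the Gaussian weight for an arm with covariance $\Sigma$ should have precision $n^\kappa\Omega$, where $\Omega$ is the positive definite solution of

$$
\Omega\Sigma\Omega=A.
$$

For one endpoint and $A=1$, this gives $\Omega=1/\sigma$, which is CM's choice $p=1$. For $1/2<\kappa<1$, that choice is thus the only penalty that realizes the unstandardized distance from the target.

## 7 Discussion and future directions

Weighted information designs can express any loss in the sense of Section 4, but the weight should generally not be elicited as a measure of desirability. That interpretation is valid for all sample sizes and tunings only in the class of Theorem 3. Otherwise, one should elicit the loss and compute the weight from (5).

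The results have three limitations. First, Theorems 1 and 4 are asymptotic, and (3) shows that convergence is slow when $\kappa$ is near $1/2$ or $1$. Small trials still require simulation. Second, Proposition 1 does not cover arms exactly on target. Third, we have not classified the penalties that are faithful along the single sequence $\kappa=1$. Extensions to unknown covariances and to non-normal responses also remain open.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

All estimates are uniform for $x$ in a fixed compact set $\mathcal C$.

**(i)** Put $\epsilon=n^{\kappa-1}\to0$ and $M=n^{2\kappa-1}\to\infty$. Under $E_x$, the variable $z=(\mu-x)/\epsilon$ has density proportional to $e^{-MJ(z)}$, where

$$
J(z)=\frac{|z|^2}{2}+\frac{V(x+\epsilon z)-V(x)}{\epsilon}.
$$

By (1), $\Delta_n=q/2-ME_x|z|^2/2$. Writing $s=s(x)$, it suffices to show that $E_x|z|^2\to s^2$.

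Choose $L>\max_{\mathcal C}V$ that is also a Lipschitz constant for $V$ on the unit neighbourhood of $\mathcal C$. Since $V\ge0$, we have $V(y)\ge V(x)-L|y-x|$ for all $y$. Hence $s\le L$, and $J(z)\ge|z|^2/4$ for $|z|\ge4L$. For $|z|\le4L$, the definition of the slope gives

$$
J(z)\ge\tfrac12(|z|-s)^2-\tfrac12s^2-o(1).
$$

Let $x+\epsilon z_0$ minimize $V$ over the ball of radius $\epsilon s$ about $x$. Then $J(z_0)\le-s^2/2+o(1)$. Moreover $J\le J(z_0)+O(1/M)$ on the ball of radius $1/M$ about $z_0$. Thus

$$
\int e^{-MJ}\,dz\ge\exp\{M(s^2/2-o(1))\}.
$$

Combining these bounds, $E_x\big[(1+|z|^2)\,\mathbf 1\{\,||z|-s|>\delta\}\big]\to0$ for every $\delta>0$. This proves (i).

**(ii)** Fix $\delta>0$ and let $c=\inf_{|\mu|\ge\delta}V(\mu)>0$. Integrating over a ball on which $V\le c/2$ gives $u_n(x)\ge\exp\{-cn^\kappa/2-O(n)\}$. On the other hand,

$$
\int_{|\mu|\ge\delta}|\mu|^2\phi_n(\mu)g_{1/n}(\mu-x)\,d\mu=O(e^{-cn^\kappa}).
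$$

Since $\kappa>1$ and $\delta$ is arbitrary, $E_x|\mu|^2\to0$. Hence $E_x|\mu-x|^2\to|x|^2$, and (1) gives the claim. ∎

### A.2 Proof of Proposition 1

Attach an infinite sequence of responses to each arm. Let $I_j(n)$ be $-2$ times the gain computed from the first $n$ responses of arm $j$. By the strong law and locally uniform convergence, almost surely $I_j(n)\sim\ell(\mu_j)^2n^\omega$ for all $j$. The design selects an arm with the smallest current value of $I_j$.

Some arm is selected infinitely often, and its value tends to infinity. An arm selected only finitely often would eventually have a constant, smaller value, which is impossible. Hence $N_j\to\infty$ for all $j$.

Comparing arms $i$ and $j$ at the last assignment to $j$ gives, for large $N$,

$$
I_j(N_j-1)\le\max_{m\le N_i}I_i(m)\sim\ell(\mu_i)^2N_i^\omega.
$$

Exchanging $i$ and $j$ shows that $\ell(\mu_j)^2N_j^\omega\sim\ell(\mu_i)^2N_i^\omega$. The result follows from $\sum_jN_j=N$. ∎

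### A.3 Three lemmas

Balls are closed, and $\partial B$ denotes the boundary of $B$. Let $\Psi(v)$ be the average of $e^{v\theta_1}$ over unit vectors $\theta\in\mathbb R^q$, so that $\Psi=\cosh$ when $q=1$. We have $v^{-1}\log\Psi(v)\to1$ as $v\to\infty$.

The first lemma turns bounds on the gain into bounds on the decay of the weight.

**Lemma 1.** *Let $u_n$ be positive smooth functions and let $\lambda_n\to\infty$. Suppose that $-\lambda_n^{-1}\log u_n\to W$ locally uniformly, and put*

$$
G_n=\frac{\nabla^2u_n}{\lambda_n^2u_n}.
$$

*Let $B$ be a ball with centre $x$ and radius $r$, and let $k>0$. If $G_n\ge k^2$ on $B$ for all large $n$, then $W(x)-\min_{\partial B}W\ge kr$. If $G_n\le k^2$ on $B$ for all large $n$, then $W(x)-\min_{\partial B}W\le kr$.*

*Proof.* Let $m_n(v)$ be the mean of $u_n$ over the sphere of radius $v$ about $x$, and let $\psi(v)=\Psi(\lambda_nkv)$. In the first case, for $0<v\le r$,

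$$
(v^{q-1}m_n')'\ge\lambda_n^2k^2v^{q-1}m_n,
$$

and $\psi$ satisfies the corresponding equality. Thus $v^{q-1}(m_n'\psi-m_n\psi')$ is nondecreasing. It vanishes at $0$, so $m_n/\psi$ is nondecreasing and

$$
m_n(r)\ge u_n(x)\Psi(\lambda_nkr).
$$

Since $W$ is continuous, $\lambda_n^{-1}\log m_n(r)\to-\min_{\partial B}W$. Taking logarithms and dividing by $\lambda_n$ proves the first claim. Reversing the inequalities proves the second. ∎

The next lemma is a comparison principle of the kind proved by Daniilidis and Salas (2021). We use a minimization argument in the manner of Ekeland (1974).

**Lemma 2.** *Let $\ell$ be a loss or the constant $1$, and define $V_\ell$ by (5). Let $U$ be continuous and bounded below, with*

$$
\limsup_{y'\to y}\frac{U(y)-U(y')}{|y-y'|}\ge\ell(y)\qquad\text{for every }y\ne0.
$$

*Then $U\ge U(0)+V_\ell$.*

*Proof.* Let $d(x,y)$ be the infimum in (5) over paths from $x$ to $y$. Fix $x$ and $\theta\in(0,1)$. The continuous function $U(y)+\theta d(x,y)$ tends to infinity with $|y|$, so it has a minimizer $y$. As $y'\to y$,

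$$
U(y)-U(y')\le\theta d(y,y')\le\theta\{\ell(y)+o(1)\}|y-y'|.
$$

The hypothesis forces $y=0$. Hence $U(x)\ge U(0)+\theta V_\ell(x)$, and we let $\theta\uparrow1$. ∎

**Lemma 3.** *Let $V$ be a penalty and let $S:[0,\infty)\to[0,\infty]$ be nondecreasing. Suppose that every ball $B$, with centre $x$ and radius $r$, satisfies*

$$
V(x)-\min_{\partial B}V\le rS(\max_BV),\tag{A.1}
$$

$$
V(x)-\min_{\partial B}V\ge rS(\min_BV)\quad\text{whenever }S(\min_BV)>0.\tag{A.2}
$$

*Then $V(x)=f(|x|)$ with $f$ convex and increasing.*

*Proof.* Applying (A.2) to balls far from the origin shows that $S$ is finite. By (A.1), $V$ is then locally Lipschitz. Also $S(c)>0$ for $c>0$. Otherwise (A.1), with $x\ne0$ small and $r=|x|$, would give $V(x)\le0$.

Fix a unit vector $e$ and put $v(r)=V(re)$. By (A.1), $v'(r)\le S(v(r)+)$ almost everywhere. Let $\Theta$ be an indefinite integral of $1/S$ on $(0,\infty)$. The function $\Theta\circ v$ is locally Lipschitz on $(0,\infty)$.

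We claim that $(\Theta\circ v)'\le1$ almost everywhere. Where $v(r)$ is a continuity point of $S$, this follows from the chain rule. On the preimage of each of the countably many discontinuity points, $\Theta\circ v$ is constant, so its derivative vanishes almost everywhere on that set.

Integrating the claim shows that $\Theta(0+)$ is finite. Normalize so that $\Theta(0)=0$. Then $U=\Theta\circ V$ is continuous and satisfies $0\le U(x)\le|x|$.

For the reverse inequality, take $y\ne0$ and $0<r<|y|$. Let $c_r>0$ be the minimum of $V$ on the ball of radius $r$ about $y$. By (A.2), some $y'$ with $|y'-y|=r$ has $V(y')\le V(y)-rS(c_r)$. Therefore

$$
U(y)-U(y')=\int_{V(y')}^{V(y)}\frac{dc}{S(c)}\ge r\,\frac{S(c_r)}{S(V(y)-)}.
$$

As $r\downarrow0$ we have $c_r\to V(y)$, so $\liminf S(c_r)\ge S(V(y)-)$. Lemma 2 with $\ell\equiv1$ gives $U(x)\ge|x|$.

Thus $V(x)=\Theta^{-1}(|x|)$. Since $\Theta$ is strictly increasing and concave, its inverse is increasing and convex. ∎

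### A.4 Proofs of Theorem 2 and Corollary 1

Suppose first that $0<\kappa<1$, and put $\lambda_n=n^\kappa$. Let $B$ be the ball of fixed radius $\delta$ about $x$. For large $n$, Gaussian tail bounds give

$$
\tfrac12e^{-\lambda_n\max_BV}\le u_n(x)\le e^{-\lambda_n\min_BV}+O(e^{-n\delta^2/4}).
$$

Since $\lambda_n=o(n)$ and $\delta$ is arbitrary,

$$
-\lambda_n^{-1}\log u_n\to V\quad\text{locally uniformly}.\tag{A.3}
$$

By (1), $G_n=-2n\Delta_n/\lambda_n^2$. Whenever the gain is faithful, we can therefore write $G_n=\Gamma_n\circ V$ with $\Gamma_n$ nondecreasing on $[0,\infty)$. By Helly's selection theorem, along a subsequence of these $n$, the functions $\sqrt{\max(\Gamma_n,0)}$ converge pointwise to a nondecreasing $S$ with values in $[0,\infty]$.

On any ball $B$,

$$
\Gamma_n(\min_BV)\le G_n\le\Gamma_n(\max_BV).
$$

Lemma 1, applied with every $k>S(\max_BV)$, gives (A.1). Applied with every $0<k<S(\min_BV)$, it gives (A.2). Lemma 3 completes this case.

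If $\kappa>1$, faithfulness and Theorem 1(ii) show that $V(x)\le V(y)$ implies $|x|\le|y|$. So $|x|>|y|$ implies $V(x)>V(y)$. By continuity, $V(x)=V(y)$ when $|x|=|y|$. This proves Theorem 2.

For Corollary 1, Theorem 1 and Proposition 1 show that the stated implication is equivalent to $|\nabla V|=S\circ V$ for some nondecreasing $S$. This holds if $V=f(|x|)$ with $f$ convex. Conversely, if it holds, then $G_n\to(S\circ V)^2$ locally uniformly. Lemma 1 and (A.3) again give (A.1) and (A.2), and Lemma 3 applies. ∎

### A.5 Proof of Theorem 3

**(a) implies (b).** By Theorem 2, $V=f(|x|)$ with $f$ convex and increasing. Fix $\lambda$, and put $\phi=e^{-\lambda V}$ and $u_t=g_t*\phi$. By (1) and (a), $Q_t=\nabla^2u_t/u_t$ is a nondecreasing function of $|x|$.

As $t\downarrow0$, $u_t\to\phi>0$ locally uniformly. For smooth compactly supported $\eta$,

$$
\int Q_tu_t\eta=\int u_t\nabla^2\eta\longrightarrow\int\phi\,\nabla^2\eta.
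$$

Take $\eta\ge0$ supported in an annulus outside the sphere of radius $r>0$, and then in an annulus inside it. Monotonicity shows that $Q_t(r)$ stays bounded above and below as $t\downarrow0$.

Helly's theorem and dominated convergence now give a finite nondecreasing function $Q^\lambda$ on $(0,\infty)$ such that $\nabla^2\phi=Q^\lambda\phi$ away from $0$, in the sense of distributions. In the radial variable this reads $(r^{q-1}\phi')'=r^{q-1}Q^\lambda\phi$. The right side is locally bounded, so $\phi'$ and hence $f'$ are locally Lipschitz on $(0,\infty)$. Direct differentiation gives

$$
Q^\lambda=\lambda^2(f')^2-\lambda\,\mathcal Lf\quad\text{almost everywhere}.\tag{A.4}
$$

Let $\lambda\downarrow0$ along a sequence. Then $\mathcal Lf$ is the almost everywhere limit of the nonincreasing functions $-Q^\lambda/\lambda$, which proves (b).

**(b) implies (a).** Define $Q=Q^\lambda$ by (A.4), using the monotone version of $\mathcal Lf$. Then $Q$ is nondecreasing. It grows at most quadratically, since $0\le f''\le\mathcal Lf$. The function $Q(|x|)$ is locally integrable on $\mathbb R^q$, since $r^{q-1}\mathcal Lf=(r^{q-1}f')'$.

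Integration by parts outside a small ball about the origin gives

$$
\nabla^2\phi=Q\phi-c\,\delta_0,
$$

where $c=2\lambda f'(0+)\ge0$ if $q=1$, and $c=0$ otherwise. Convolving with $g_t$ and using (1),

$$
-\frac2t\Delta(x)=E_xQ(|\mu|)-\frac{c}{\int\phi(\mu)e^{-|\mu|^2/(2t)}\Psi(|\mu||x|/t)\,d\mu}.\tag{A.5}
$$

Under $E_x$, the radius $|\mu|$ has density proportional to

$$
r^{q-1}e^{-\lambda f(r)-r^2/(2t)}\,\Psi(r|x|/t).
$$

The power series of $\Psi$ has nonnegative coefficients. Hence $\Psi$ is increasing on $[0,\infty)$ and $\log\Psi(e^v)$ is convex in $v$. These densities therefore have monotone likelihood ratio in $|x|$, and $E_xQ(|\mu|)$ is nondecreasing in $|x|$. The denominator in (A.5) is also nondecreasing in $|x|$.

Thus $\Delta$ is a nonincreasing function of $|x|$. Since $f$ is strictly increasing, the gain is faithful. ∎

### A.6 Proof of Theorem 4

Throughout, $G_n=\nabla^2u_n/(\lambda_n^2u_n)=-2\Delta_n/n^\omega$.

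**Part (i).** The assumptions on $\ell$ make $V_\ell$ a locally Lipschitz penalty. For a ball $B$ with centre $x$ and radius $r$,

$$
r\min_B\ell\le V_\ell(x)-\min_BV_\ell\le r\max_B\ell.
$$

The upper bound follows by using straight segments. The lower bound is trivial if $0\in B$. Otherwise it holds because every path from $x$ to $0$ travels a distance at least $r$ before first reaching $\partial B$.

So $V_\ell$ has slope $\ell$, and Theorem 1(i) with $\kappa=(1+\omega)/2$ gives the first condition in (4). The second follows from $u_n\le1$ and (A.3).

**Part (iv).** Rescale the weights so that $u_n(0)=1$, which does not change the gain. Put $W_n=-\lambda_n^{-1}\log u_n$. Since $\nabla\log u_n=nE_x(\mu-x)$, Jensen's inequality and (1) give

$$
|\nabla W_n|^2\le\frac{n^2}{\lambda_n^2}E_x|\mu-x|^2=G_n+\frac q{n^\omega}.\tag{A.6}
$$

This is the Euclidean gradient estimate of Li and Yau (1986). The right side converges to $\ell^2$ locally uniformly. By the Arzelà–Ascoli theorem, every subsequence of $(W_n)$ has a further subsequence converging locally uniformly.

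Let $W$ be such a limit. Then $W(0)=0$, and integrating (A.6) along paths gives $W\le V_\ell$. The second condition in (4) shows that $W$ is bounded below. For every ball $B$ not containing $0$, with centre $y$ and radius $r$, Lemma 1 gives

$$
W(y)-\min_{\partial B}W\ge r\min_B\ell.
$$

Lemma 2 now gives $W\ge V_\ell$. All subsequential limits thus equal $V_\ell$, so $W_n\to V_\ell$. The uniqueness of the penalty for $\omega<1$ follows from (A.3).

**Part (iii) and necessity in part (ii).** Up to an additive constant,

$$
\log u_n(x)+\frac n2|x|^2=\log\int e^{n\,x\cdot\mu}\,\phi_n(\mu)e^{-n|\mu|^2/2}\,d\mu,
$$

and the right side is convex in $x$. Hence $(n/\lambda_n)|x|^2/2-W_n(x)$ is convex.

If $\omega=1$, part (iv) shows that $|x|^2/2-V_\ell$ is convex. If $\omega>1$, it shows that $V_\ell$ is concave. This is impossible for a nonnegative, nonconstant function on $\mathbb R^q$.

**Sufficiency in part (ii).** The convexity condition says that $V=V_\ell$ is a lower envelope of paraboloids. This representation is standard in inverse problems for Hamilton–Jacobi equations (see Esteve and Zuazua, 2020). Here we need the gain itself to converge, including at points where $V$ is not differentiable. We achieve this by shrinking $V$ slightly before forming the envelope.

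The function $V$ is differentiable almost everywhere. At a point $z$ of differentiability, the slope property gives $|\nabla V(z)|=\ell(z)$, and the convexity condition gives

$$
V(x)\le V(z)+\nabla V(z)\cdot(x-z)+\tfrac12|x-z|^2\quad\text{for all }x.\tag{A.7}
$$

Taking $x=z-\nabla V(z)$ and using $V\ge0$ shows that $|\nabla V(z)|^2\le2V(z)$. Since $\ell(0)=0$, $V$ is differentiable at $0$ with zero gradient. So (A.7) also gives $V(x)\le|x|^2/2$, and therefore $|\nabla V(z)|\le|z|$.

For $n\ge2$, put $\theta=1-n^{-1/2}$ and define, for almost every $z$,

$$
y(z)=z-\theta\nabla V(z),\qquad c(z)=\theta V(z)-\tfrac12\theta^2|\nabla V(z)|^2.
$$

Let $m_n$ be the image under $y$ of the finite measure $e^{-nc(z)}\mathbf 1\{|z|\le n\}\,dz$. We first use $m_n$ in place of $\phi_n(\mu)\,d\mu$, for which (1) still makes sense. Set

$$
P(x,z)=c(z)+\tfrac12|x-y(z)|^2-\theta V(x).
$$

Expanding the square,

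$$
P(x,z)=\theta\{V(z)+\nabla V(z)\cdot(x-z)-V(x)\}+\tfrac12|x-z|^2.
$$

By (A.7), $nP(x,z)\ge\sqrt n\,|x-z|^2/2$ for all $x$. For $x$ in a compact set and $|z-x|\le1$, we also have $P(x,z)\le C|x-z|$ with $C$ independent of $n$. Now

$$
E_x|\mu-x|^2=\frac{\int_{|z|\le n}|x-y(z)|^2e^{-nP(x,z)}\,dz}{\int_{|z|\le n}e^{-nP(x,z)}\,dz}.
$$

The following three bounds hold uniformly for $x$ in a compact set, for fixed $\delta>0$ and large $n$.

- Integrating over $|z-x|\le1/n$ bounds the denominator below by a positive multiple of $n^{-q}$.
- The region $|z-x|>\delta$ contributes $O(e^{-\sqrt n\,\delta^2/4})$ to both integrals, since $|y(z)|\le2|z|$.
- On $|z-x|\le\delta$, we have $\big||x-y(z)|-\theta\ell(z)\big|\le\delta$.

By continuity of $\ell$, it follows that $E_x|\mu-x|^2\to\ell(x)^2$ locally uniformly. By (1), $\Delta_n/n\to-\ell^2/2$.

For the centring condition, note that

$$
u_n(x)=\Big(\frac n{2\pi}\Big)^{q/2}e^{-n\theta V(x)}\int_{|z|\le n}e^{-nP(x,z)}\,dz.
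$$

The integral is bounded uniformly in $x$ and $n$, and at $x=0$ it is at least a positive multiple of $n^{-q}$. Hence $\sup u_n/u_n(0)=O(n^q)$.

Finally, take the bounded weight $\phi_n=m_n*g_{\tau_n}$. For fixed $n$, as $\tau_n\downarrow0$, the corresponding $u_n$ and $\nabla^2u_n$ converge uniformly to those of $m_n$, and smoothing does not increase $\sup u_n$. Choose $\tau_n$ so small that the gain changes by at most $1$ on $\{|x|\le n\}$, and $u_n(0)$ changes by at most a factor of $2$. Both conditions in (4) are preserved. ∎

### A.7 Proof of Corollary 2

By Theorem 4, it suffices to show that $|x|^2/2-V_\ell$ is not convex. Suppose that it is.

Write $x=(x_1,x')$ and $\Phi(r)=\int_0^rF$. Since $\|x\|_1\ge|x|$, we have $V_\ell(x)\ge\Phi(|x|)$, with equality on the first axis. Hence

$$
D(x)=V_\ell(x)-\Phi(|x_1|)
$$

is nonnegative, vanishes when $x'=0$, and is even in $x'$. Moreover $|x|^2/2-D$ is convex, because $\Phi(|x_1|)$ is convex.

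Midpoint convexity at $(x_1,\pm x')$ gives $D(x)\le|x'|^2/2$. As after (A.7), $|\nabla D|^2\le2D$ almost everywhere. With $h=\|x'\|_1$, we obtain

$$
0\le D\le h^2/2,\qquad|\nabla D|\le h.
$$

For almost every $x$ with $1\le x_1\le2$,

$$
F(x_1+h)^2=|\nabla V_\ell|^2=F(x_1)^2+2F(x_1)\,\partial_1D+|\nabla D|^2.
$$

It follows that

$$
\partial_1D\ge F(x_1+h)-F(x_1)-\frac{h^2}{2F(1)}.
$$

For almost every $x'$, integrating over $x_1\in[1,2]$ gives

$$
\frac{h^2}{2}\ge\int_2^{2+h}F-\int_1^{1+h}F-\frac{h^2}{2F(1)}=h\{F(2)-F(1)\}+o(h).
$$

This is false for small $h>0$, since $F(2)>F(1)$. ∎

### A.8 Proof of Theorem 5

Rescaling by $\sqrt n$, we may assume that $n=t=1$.

**The derivative at the target.** Under $E_0$, the variable $\mu$ is a negative half-normal with scale $\alpha$, with probability $\alpha/(\alpha+\beta)$. Otherwise it is a positive half-normal with scale $\beta$. With $c_0=\sqrt{2/\pi}$, its first three moments are

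$$
m_1=c_0(\beta-\alpha),\qquad m_2=\alpha^2-\alpha\beta+\beta^2,\qquad m_3=2c_0(\beta-\alpha)(\alpha^2+\beta^2).
$$

The law under $E_x$ is the exponential tilt of this law by $e^{x\mu}$. Differentiating (1) gives

$$
\Delta'(0)=-\tfrac12(m_3-m_1m_2-2m_1)=\tfrac{c_0}{2}(\alpha-\beta)(\alpha^2+\alpha\beta+\beta^2-2).
$$

Since $\alpha>\beta$, condition (7) is equivalent to $\Delta'(0)=0$. In particular, it is necessary.

**The critical point is the global maximum.** We use a variation-diminishing argument (Karlin, 1968). The weight is continuously differentiable, and $\phi''=Q\phi$ in the sense of distributions, where

$$
Q(\mu)=\begin{cases}\mu^2/a^4-1/a^2,&\mu<0,\\ \mu^2/b^4-1/b^2,&\mu\ge0.\end{cases}
$$

By (1), $\Delta(x)=-E_xQ/2$.

The function $Q$ is strictly decreasing on the negative half-line, jumps down at $0$, and is then strictly increasing. Put $\bar Q=E_0Q$, which exceeds $\min Q$. There are therefore $y_1<y_2$ such that $Q-\bar Q$ is negative on $(y_1,y_2)$ and positive outside $[y_1,y_2]$.

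Let $T(x)=E_0[(Q-\bar Q)e^{x\mu}]$, so that

$$
\Delta(x)-\Delta(0)=-\frac{T(x)}{2E_0e^{x\mu}}.
$$

We have $T(0)=0$, and under (7) also $T'(0)=0$. Thus $Q-\bar Q$ is orthogonal under $E_0$ to every affine function of $\mu$.

Fix $x\ne0$, and let $A(\mu)$ be the affine function agreeing with $e^{x\mu}$ at $y_1$ and $y_2$. By strict convexity, $e^{x\mu}-A(\mu)$ has the same sign as $Q(\mu)-\bar Q$ except at these two points. Hence

$$
T(x)=E_0\big[(Q-\bar Q)(e^{x\mu}-A(\mu))\big]>0,
$$

and $\Delta(x)<\Delta(0)$.

**Solving (7).** As $\beta$ increases from $0$ to $\alpha$, the left side of (7) increases strictly from $\alpha^2<1$ to $3\alpha^2$. A solution in $(0,\alpha)$ therefore exists if and only if $\alpha^2>2/3$, that is, $a>\sqrt2$. It is the unique positive root of the quadratic (7), which gives the stated formula. ∎
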